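# Differentially Private Subspace Clustering: Approximation Ratio versus Additive Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace clustering fits $k$ subspaces of dimension $q$ to $n$ points in the unit ball of $\mathbb R^d$ by minimizing the mean squared distance. For $\varepsilon\le1$ and $\delta>0$, we give one $(\varepsilon,\delta)$-differentially private algorithm whose expected cost, on every dataset and for every $a\ge1$, is at most $a$ times the optimum plus
$$\tilde O\left(\frac{kq\sqrt{q+d/a}}{\varepsilon n}\right).$$
We show that this additive term, capped at one, is optimal up to polylogarithmic factors when $d\ge C(q+\log 2k)$, $\delta\le\varepsilon/\sqrt d$, and $a$ is at most polynomial in $nd$. In this range a large ratio removes the polynomial dependence on $d$, but cannot remove the term $kq^{3/2}/(\varepsilon n)$. The algorithm is not computationally efficient.

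## 1 Introduction

Many datasets lie close to a union of a few low-dimensional subspaces, and subspace clustering is the task of finding them. When the records describe people, the fitted subspaces can disclose individual records. We study how much accuracy must be given up to prevent this.

Wang, Wang and Singh [1] studied the problem under differential privacy using the sample-aggregate framework [2]. Their main agnostic result, Theorem 3.4 in [1], has two steps. First, a subsample of size $\tilde O(kqd/\gamma^2)$ controls the cost up to a constant ratio and additive error $\gamma$. Second, a separation condition is used to turn small cost into small Wasserstein distance. Privacy then requires aggregating many subsamples and adding noise.

We determine, up to logarithms and in the range stated in the abstract, the sample size that the entire private procedure needs for ratio $a$ and a small additive error $\gamma$.

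| Method | Ratio | Sample size, up to logarithms |
|---|---|---|
| One subsample in [1] | constant | $kqd/\gamma^2$ |
| Exponential mechanism [3] on a net | $1$ | $kqd/(\varepsilon\gamma)$ |
| Theorem 3.1 | every $a\ge1$ | $kq\sqrt{q+d/a}/(\varepsilon\gamma)$ |

The upper bound needs no separation, eigengap or distributional assumption. Large ratios matter because data with a small optimal cost can tolerate them. Corollary 3.5 makes this precise for recovery in Wasserstein distance on stable datasets. Theorem 4.1 gives the lower bound.

### 1.1 Related work

For $k=1$ the problem is private principal component analysis. Dwork, Talwar, Thakurta and Zhang [4] obtained the rate $\tilde\Theta(q\sqrt d/n)$ at ratio one and constant $\varepsilon$. Singhal and Steinke [5] and Tsfadia [6] reduce the dependence on $d$ under singular value gaps. Kaplan et al. [7] and Moran and Yan [8] treat points lying exactly in one subspace.

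For $k$-means, total additive error $\tilde O(k\sqrt d/\varepsilon)$ is known at a constant ratio, and ratios near one are known with an extra term polynomial in $k$ [9, 10]. Peter, Tsfadia and Ullman [11] prove a lower bound $\tilde\Omega(k\sqrt{d/a})$ at ratio $a$. This is the closest precedent for the dimension-dependent part of Theorem 4.1. We know of no earlier published bound for general $k,q$ that matches Theorem 3.1.

Our proofs use several existing ideas.

- The recursion in Algorithm 1 is the one in the Parisi formula [12]. Localization by Gaussian tilts is due to Eldan [13], and the shift in Lemma A.2 adapts a known argument for sub-Gaussian scores (see [14]). Gaussian width bounds for private *convex* optimization appear in [15].
- Partitioning in a random projection and then fitting each part is used for $k$-means in [9]. Exponential mechanisms over sketches are also used in [16].
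- Our reweighting is a regularized form of the Lewis weight iteration [17]. Leverage scores are used to stabilize covariances in [18]. Private release of Gaussian samples is studied in [19, 20], and our analysis of their span follows [21].
- The lower bound is a fingerprinting argument [22] in score form [23]. The exponent $3/2$ also occurs in private spectral covariance estimation [24].

## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Let $1\le q<d$, and let $\mathbb S^d_q$ be the set of $q$-dimensional subspaces of $\mathbb R^d$. The projection onto $S$ is $P_S$, and $d(x,S)=\|x-P_Sx\|$. A standard Gaussian matrix has independent $N(0,1)$ entries.

The letters $c,C$ denote positive absolute constants, and $L=\log(e/\delta)$. The notation $\tilde O$ hides factors polylogarithmic in $n,d,k,1/\delta$. It hides no dependence on $a$.

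### 2.2 Subspace clustering

A dataset $\mathcal X$ consists of $n$ points of norm at most one. For a clustering $\mathcal C=(S_1,\dots,S_k)\in(\mathbb S^d_q)^k$, put $d(x,\mathcal C)=\min_jd(x,S_j)$ and
$$\operatorname{cost}(\mathcal C;\mathcal X)=\frac1n\sum_{x\in\mathcal X}d^2(x,\mathcal C),\qquad \Delta_k^2=\min_{\mathcal C}\operatorname{cost}(\mathcal C;\mathcal X).$$
We write $\mathcal C^*=(S_1^*,\dots,S_k^*)$ for a minimizer. The Wasserstein distance is defined by $d_W^2(\mathcal C,\mathcal C')=\min_\pi\sum_j\|P_{S_j}-P_{S'_{\pi(j)}}\|_F^2$, where $\pi$ ranges over permutations.

### 2.3 Differential privacy

An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-differentially private if
$$\Pr[\mathcal A(\mathcal X)\in E]\le e^\varepsilon\Pr[\mathcal A(\mathcal X')\in E]+\delta$$
for all events $E$ and all datasets differing by the replacement of one point.

Our subroutines accept datasets of any size and treat $n$ as a public parameter. We call a subroutine *private under insertion* if the inequality holds in both directions when one point is added. A replacement is a deletion followed by an insertion, so for $\varepsilon\le1$, $(\varepsilon/2,\delta/3)$-privacy under insertion implies $(\varepsilon,\delta)$-differential privacy. Privacy parameters add under adaptive composition [25].

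**Proposition 2.1** (Exponential mechanism [3]). Let $\pi$ be a fixed probability measure. Let $H\ge0$ be a score that an insertion increases, at each candidate, by an amount in $[0,1]$. Sampling with density proportional to $e^{-\varepsilon H}$ with respect to $\pi$ is $(\varepsilon,0)$-private under insertion. For every $h$,
$$\mathbb EH\le h+\varepsilon^{-1}\log\big(1/\pi(H\le h)\big).$$

*Proof.* Each weight and the normalizer $Z$ change by factors in $[e^{-\varepsilon},1]$. Nonnegativity of relative entropy gives $\varepsilon\mathbb EH\le-\log Z$, and $Z\ge e^{-\varepsilon h}\pi(H\le h)$. ∎

## 3 Private subspace clustering in the agnostic setting

**Theorem 3.1.** For $\varepsilon\in(0,1]$ and $\delta\in(0,1)$, there is an $(\varepsilon,\delta)$-differentially private algorithm whose output satisfies, for every dataset and every $a\ge1$,
$$\mathbb E\operatorname{cost}(\hat{\mathcal C};\mathcal X)\le a\Delta_k^2+\tilde O\left(\frac{kq\sqrt{q+d/a}}{\varepsilon n}\right).\tag{1}$$
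In particular, with $\Lambda=kq\sqrt d/(\varepsilon n)$,
$$\mathbb E\operatorname{cost}(\hat{\mathcal C};\mathcal X)-\Delta_k^2\le\tilde O\left(\frac{kq^{3/2}}{\varepsilon n}+\min\{\Lambda,(\Lambda\Delta_k)^{2/3}\}\right).\tag{2}$$

The theorem follows from three lemmas, proved in Appendices A and B. In all three, $\varepsilon,\delta\in(0,1)$.

### 3.1 Ratio one

Identify a clustering with $\theta=(P_1,\dots,P_k)$ in the Euclidean space $(\mathbb R^{d\times d})^k$. On this whole space define
$$\ell(\theta;x)=\|x\|^2-\max_jx^\top P_jx,\qquad F(\theta)=\sum_{x\in\mathcal X}\ell(\theta;x).$$
By the volume bound, the orthonormal $d\times q$ matrices have a $1/(2n)$-net in operator norm of size at most $(5n)^{qd}$. Let $\Theta$ be the set of $k$-tuples of the associated projections. Then
$$\log|\Theta|\le kqd\log 5n,\qquad \min_\Theta F\le n\Delta_k^2+1.$$

The algorithm doubles the inverse temperature of an exponential mechanism at each step. It can afford this because each step also halves the uncertainty about the loss of any fixed point.

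> **Algorithm 1: Multiscale exponential mechanism**
>
> 1. Set $J=\lceil\log_2(d\log5n)\rceil$, $\sigma=C\sqrt{JL\log2k}/\varepsilon$ with $C$ large, and $\beta_t=2^t/\sigma$.
> 2. With $z\sim N(0,\sigma^2I)$, define
> $$\Phi_J(u)=\frac1{\beta_{J+1}}\log\sum_{\theta\in\Theta}e^{\beta_{J+1}(\langle u,\theta\rangle-F(\theta))},\qquad \Phi_{t-1}(u)=\frac1{\beta_t}\log\mathbb E_ze^{\beta_t\Phi_t(u+z)}.$$
> 3. Put $u_0=0$. For $t=1,\dots,J$, draw $z_t$ with density $e^{\beta_t(\Phi_t(u_{t-1}+z)-\Phi_{t-1}(u_{t-1}))}$ with respect to $N(0,\sigma^2I)$, and put $u_t=u_{t-1}+z_t$.
> 4. Output $\theta\in\Theta$ with probability $e^{\beta_{J+1}(\langle u_J,\theta\rangle-F(\theta)-\Phi_J(u_J))}$.

**Lemma 3.2.** Algorithm 1 is $(\varepsilon,\delta)$-private under insertion, and
$$\mathbb EF(\theta)\le n\Delta_k^2+CkqJ\sqrt{dL\log2k}/\varepsilon.$$

### 3.2 Large ratios

Here we choose a partition privately and then fit one subspace to each part. The ratio of the second stage must not multiply the additive error of the first. We therefore connect the stages through a truncated cost. For $s\ge3$, let
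$$\Gamma_s(\mathcal Y)=\min_{S\in\mathbb S^d_q}\sum_{x\in\mathcal Y}\min\{1,s\,d^2(x,S)\}.$$

> **Algorithm 2: Private partition rule**
>
> 1. Set $h=40\lceil20\log2k\rceil$. A tuple $B=(B_1,\dots,B_k)$ of $h\times d$ matrices assigns $x$ to the first $j$ minimizing $\|B_jx\|$. Call the resulting parts $\mathcal X_j^B$.
> 2. Apply Proposition 2.1 with the standard Gaussian measure on $B$ and the score $H(B)=\sum_j\Gamma_s(\mathcal X_j^B)$. Output $B$.

**Lemma 3.3.** Algorithm 2 is $(\varepsilon,0)$-private under insertion, and
$$\mathbb EH(B)\le2sn\Delta_k^2+Ckq\log(2k)\log(snq)/\varepsilon.$$

> **Algorithm 3: Private fitting of one subspace to $\mathcal Y$**
>
> 1. Set
> $$m=2q+1+\lceil d/s\rceil,\quad p=\frac1{\log s},\quad \mu=\frac{\varepsilon}{4(\sqrt{mL}+L)},\quad \nu=\frac{p\mu}e,\quad \lambda=\frac1{s\nu}.$$
> Let $w(t)=\min\{1,(\nu/t)^{1-p}\}$, with $w(0)=1$.
> 2. Let $\Sigma$ be the limit of the iteration, started at $\lambda I$,
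> $$\Sigma\longmapsto\lambda I+\sum_{x\in\mathcal Y}w(x^\top\Sigma^{-1}x)\,xx^\top.\tag{3}$$
> 3. Draw $Y=\Sigma^{1/2}G$, where $G$ is a $d\times m$ standard Gaussian matrix. Compute from $Y$ an orthonormal basis $Q$ of its range.
> 4. Add independent $N(0,4L/\varepsilon^2)$ noise to the entries of $\sum_xQ^\top xx^\top Q$, and average the result with its transpose. Output the image under $Q$ of the span of its top $q$ eigenvectors.

**Lemma 3.4.** Algorithm 3 is well defined and $(2\varepsilon,2\delta)$-private under insertion. Its output satisfies
$$\mathbb E\sum_{x\in\mathcal Y}d^2(x,\hat S)\le3\Gamma_s(\mathcal Y)+\frac{Cq\log s}{\varepsilon}\left(\sqrt{(q+d/s)L}+L\right).$$

*Proof of Theorem 3.1.* Fix $s$, run Algorithm 2, and run Algorithm 3 independently on each part. Given $B$, an insertion affects only one part, so this is $(3\varepsilon,2\delta)$-private under insertion. For $s\le6d$, Lemmas 3.3 and 3.4 bound the expected cost by
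$$6s\Delta_k^2+\tilde O\big(kq\sqrt{q+d/s}/(\varepsilon n)\big).$$

Do this for $s=3\cdot2^i$, $0\le i\le\lceil\log_2d\rceil$, and also run Algorithm 1. This gives $K=O(\log d)$ candidates. Scale the parameters so that each run is $(\varepsilon/(4K),\delta/(3K))$-private under insertion. Select a candidate by Proposition 2.1, with the uniform measure, score $F$ and parameter $\varepsilon/4$. The whole procedure is $(\varepsilon,\delta)$-differentially private. Its expected cost exceeds that of any fixed run by at most $4\log K/(\varepsilon n)$.

For $a<18$, Lemma 3.2 gives (1). For $a\ge18$, use the largest available $s\le a/6$, which satisfies $d/s\le12d/a+1$.

For (2), take $a=\max\{1,(\Lambda/\Delta_k^2)^{2/3}\}$, or $a=d$ if $\Delta_k=0$. ∎

### 3.3 Recovery in Wasserstein distance

Call $\mathcal X$ *$(\gamma,\omega)$-stable*, for $\gamma>0$, if every clustering of cost at most $\Delta_k^2+\gamma$ is within Wasserstein distance $\omega$ of $\mathcal C^*$. If the optimum is unique up to order, compactness gives such a $\gamma$ for every $\omega>0$.

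**Corollary 3.5.** On a $(\gamma,\omega)$-stable dataset, the algorithm of Theorem 3.1 satisfies $\Pr[d_W(\hat{\mathcal C},\mathcal C^*)\le\omega]\ge3/4$ once $n$ exceeds
$$\tilde O\left(\frac{kq}{\varepsilon\gamma}\sqrt{q+d\min\{1,\Delta_k^2/\gamma\}}\right).$$

*Proof.* Take $a=1+\gamma/(8\Delta_k^2)$ in (1), or $a=d$ if $\Delta_k=0$. The excess cost is nonnegative and has mean at most $\gamma/4$. Apply Markov's inequality. ∎

For a small separation parameter $\phi$, Lemma 3.3 of [1] asserts stability with $\gamma$ of order $\Delta_k^2/\phi^2$. Whenever that conclusion holds and $\Delta_k>0$, Corollary 3.5 attains the same radius privately with $\tilde O(kq\sqrt{q+\phi^2d}/(\varepsilon\gamma))$ points. No aggregation noise is added afterwards.

We assume stability directly because the separation condition of [1] does not imply it in general. That condition is
$$\Delta_k^2\le\min\{\phi^2\Delta_{k-1}^2,\ \Delta_{k,-}^2-\psi,\ \Delta_{k,+}^2+\eta\},$$
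where $\Delta_{k,\pm}^2$ is the optimum when one subspace has dimension $q\pm1$. Take $k=q=2$ and the four standard basis vectors of $\mathbb R^4$. Then $\Delta_k=0$ and $\Delta_{k,-}^2\ge1/4$, so the condition holds with $\psi=1/4$ and all $\phi,\eta>0$. Two different pairings of the vectors give optimal clusterings at distance $2$, while the asserted radius tends to zero with $\phi$.

## 4 Lower bounds for private subspace clustering

**Theorem 4.1.** Let $d\ge C(q+\log2k)$, $\varepsilon\in(0,1]$, $0\le\delta\le\varepsilon/\sqrt d$ and $a\ge1$. For every $n$ and every $(\varepsilon,\delta)$-differentially private algorithm, some dataset satisfies
$$\mathbb E\operatorname{cost}(\hat{\mathcal C};\mathcal X)-a\Delta_k^2\ge c\min\left\{1,\ \frac{kq}{\varepsilon n}\left(1+\sqrt{\frac da}+\frac{\sqrt q}{\log^2(2a)\sqrt{\log2k}}\right)\right\}.$$

Under these conditions, with $\delta>0$ and $a\le(nd)^{O(1)}$, the optimal additive error is therefore
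$$\tilde\Theta\left(\min\left\{1,\frac{kq\sqrt{q+d/a}}{\varepsilon n}\right\}\right).$$

The last term of the theorem comes from clusters whose variances decay geometrically through $O(\log2a)$ blocks of directions. Such a cluster is very close to a $q$-dimensional subspace, yet adjacent variances differ only by a constant factor. With few points, privacy forces the output to overlap adjacent blocks almost equally. The last block is too large to be captured, so the first is missed as well. The proof is in Appendix C.

## 5 Discussion

The results leave three gaps. Algorithm 1 sums over an exponentially large net, and we have no efficient sampler for Algorithm 2. The two theorems differ by polylogarithmic factors, and the lower bound does not cover $d<C(q+\log2k)$. Finally, we do not determine the optimal error when $\log a$ is polynomially large.

## Appendix A Proofs for private subspace clustering: ratio one

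This appendix proves Lemma 3.2. A superscript on $\Phi_t$ indicates the objective. Every $\theta\in\Theta$ has Euclidean norm $R=\sqrt{kq}$, so each $\Phi_t$ is finite and $R$-Lipschitz. Let $\mathcal F_t$ be generated by $z_1,\dots,z_t$, let $\mathcal F_{J+1}$ also include $\theta$, and let $\mathcal F_{-1}=\mathcal F_0$ be trivial.

**Lemma A.1.** Run Algorithm 1 with any objective $F:\Theta\to\mathbb R$. For $f:\Theta\to\mathbb R$, $0\le t\le J$ and $0<\beta\le\beta_{t+1}$,
$$\Phi_t^{F-f}(u)-\Phi_t^F(u)\ge\beta^{-1}\log\mathbb E[e^{\beta f(\theta)}\mid u_t=u].$$

*Proof.* The right side increases with $\beta$, so it suffices to take $\beta=\beta_{t+1}$. At $t=J$ there is equality. Write $D_t$ for the left side. The definitions and downward induction give
$$e^{\beta_tD_{t-1}(u)}=\mathbb E[e^{\beta_tD_t(u_t)}\mid u_{t-1}=u]\ge\mathbb E[e^{\beta_tf(\theta)}\mid u_{t-1}=u].\qquad∎$$

**Lemma A.2.** Put $y_t=z_t/(\beta_t\sigma^2)$ for $1\le t\le J$. For every objective and every vector $b$,
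$$\mathbb E[e^{\langle b,\theta-y_t\rangle}\mid\mathcal F_{t-1}]\le\exp(4^{-t}\|b\|_F^2/2).$$

*Proof.* Let $v=b/\beta_t$. Since $\Phi_t^{F-\langle v,\cdot\rangle}(u)=\Phi_t^F(u+v)$, Lemma A.1 gives
$$\mathbb E[e^{\langle b,\theta\rangle}\mid\mathcal F_t]\le e^{\beta_t(\Phi_t(u_t+v)-\Phi_t(u_t))}.$$
Let $\varphi$ be the density of $N(0,\sigma^2I)$. Multiply both sides by
$$\varphi(z_t+v)/\varphi(z_t)=\exp\big(-\langle b,y_t\rangle-4^{-t}\|b\|_F^2/2\big)$$
and average over $z_t$ given $\mathcal F_{t-1}$. The right side becomes
$$\int e^{\beta_t(\Phi_t(u_{t-1}+z+v)-\Phi_{t-1}(u_{t-1}))}\varphi(z+v)\,dz=1.\qquad∎$$

*Proof of Lemma 3.2.* **Privacy.** Let $x$ be the inserted point. Run the algorithm with objective $F+\tau\ell(\cdot;x)$, where $\tau\in[0,1]$, and put $M_t=\mathbb E[\ell(\theta;x)\mid\mathcal F_t]\in[0,1]$.

By downward induction and dominated convergence, $\partial_\tau\Phi_t(u_t)=-M_t$. The derivative in $\tau$ of the log density of $(z_1,\dots,z_J,\theta)$ is therefore the bounded variable
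$$U=-\frac2\sigma\sum_{t=0}^JW_t,\qquad W_t=2^t(M_{t+1}-M_t).$$

For $t\ge1$, write $y_t=(Y_{t,1},\dots,Y_{t,k})$ and put
$$\xi_t=2^t|\ell(\theta;x)-\ell(y_t;x)|\le\max_j2^t|\langle xx^\top,P_j-Y_{t,j}\rangle|.$$
Since $\|xx^\top\|_F\le1$, Lemma A.2 and Theorem D.2 give $\mathbb E[e^{\xi_t^2/4}\mid\mathcal F_{t-1}]\le2k$. As $y_t$ is $\mathcal F_t$-measurable,
$$|W_t|\le\mathbb E[\xi_t\mid\mathcal F_{t+1}]+\mathbb E[\xi_t\mid\mathcal F_t].$$
Convexity now gives $\mathbb E[e^{W_t^2/16}\mid\mathcal F_{t-1}]\le2k$. This also holds at $t=0$, since $|W_0|\le1$.

By Jensen's inequality, $\mathbb E[e^{W_t^2/(16\log_22k)}\mid\mathcal F_{t-1}]\le2$. Also $\mathbb E[W_t\mid\mathcal F_{t-1}]=0$, so Theorem D.2 yields
$$\mathbb E[e^{rW_t}\mid\mathcal F_{t-1}]\le e^{Cr^2\log2k}\qquad(r\in\mathbb R).$$
Because $W_{t-2}$ is $\mathcal F_{t-1}$-measurable, we may iterate this separately over the even and the odd indices. Cauchy–Schwarz then gives
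$$\mathbb Ee^{rU}\le e^{r^2\kappa^2/2},\qquad \kappa=\frac{C\sqrt{J\log2k}}\sigma\le\frac\varepsilon{2\sqrt L},$$
provided the constant in $\sigma$ is large enough.

Let $P(\tau)$ be the probability of an event $E$. The laws for different $\tau$ are mutually absolutely continuous, so we may assume $0<P<1$. We have $P'/P=\mathbb E[U\mid E]$, and Jensen's inequality gives $e^{rP'/P}\le e^{r^2\kappa^2/2}/P$. Optimizing over $r$ shows that $|P'/P|\le\kappa\sqrt{2\log(1/P)}$. Thus $\sqrt{2\log(1/P)}$ is $\kappa$-Lipschitz in $\tau$. If $P(0)>\delta$, then
$$P(1)\ge P(0)e^{-\kappa\sqrt{2L}-\kappa^2/2}\ge e^{-\varepsilon}P(0).$$
The same holds with the endpoints exchanged, which proves privacy.

**Utility.** Lemma A.1 with $f=F$ and Jensen's inequality give $\mathbb EF(\theta)\le\Phi_0^0(0)-\Phi_0^F(0)$. Put $A=\frac12\sigma^2R^2\sum_{t=1}^J\beta_t$. Keeping only a minimizer in the sum defining $\Phi_J^F$ gives
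$$\Phi_0^F(0)\ge A-\min_\Theta F.$$
Theorem D.1 gives $\Phi_{t-1}^0(u)\le\mathbb E_z\Phi_t^0(u+z)+\beta_t\sigma^2R^2/2$. Hence, for a standard Gaussian tuple $G=(G_1,\dots,G_k)$,
$$\Phi_0^0(0)\le A+\sigma\sqrt J\,\mathbb E\max_{\theta\in\Theta}\langle G,\theta\rangle+\frac{\log|\Theta|}{\beta_{J+1}}\le A+2\sigma kq\sqrt{Jd}+\sigma kq.$$
Here we used $\langle G_j,P_j\rangle\le q\|G_j\|$ and $2^J\ge d\log5n$. Subtracting the two bounds proves the lemma. ∎

## Appendix B Proofs for private subspace clustering: large ratios

### B.1 Proof of Lemma 3.3

An insertion raises $H(B)$ by an amount in $[0,1]$, so Proposition 2.1 gives privacy. For utility, we bound from below the Gaussian measure of the good rules.

Let $U_j$ be an orthonormal basis of $S_j^*$, and put $\tau=1/(6sn\sqrt q)$. Let $E$ be the event that all entries of all $B_jU_j$ lie in $[-\tau,\tau]$. It has probability at least $(\tau/2)^{khq}$ and is independent of the matrices $B_j(I-P_{S_j^*})$.

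Fix $x$ and write
$$\|B_j(I-P_{S_j^*})x\|=\sqrt h\,r_j\,d(x,S_j^*),\qquad hr_j^2\sim\chi_h^2.$$
If $x\in S_j^*$, define $r_j$ using any unit vector orthogonal to $S_j^*$. Put $M=\max_j\max\{r_j^2,r_j^{-2}\}$ and $u=h/40$. The chi-square moment formulas give $\mathbb Er_j^{\pm2u}\le(1-2u/h)^{-u}$. Therefore
$$\mathbb EM^2\le(\mathbb EM^u)^{2/u}\le(2k)^{2/u}(20/19)^2\le3/2.$$

On $E$ we have $\|B_jP_{S_j^*}x\|\le\tau\sqrt{hq}$ for every $j$. Suppose $x$ is assigned to $z$ and is nearest to $S_j^*$. Then $\|B_zx\|\le\|B_jx\|$ implies
$$r_z\,d(x,S_z^*)\le r_j\,d(x,\mathcal C^*)+\frac1{3sn}.$$
It follows that $s\,d^2(x,S_z^*)\le M^2\big(s\,d^2(x,\mathcal C^*)+1/n\big)$.

Summing over $x$ gives $\mathbb E[H\mid E]\le\frac32(sn\Delta_k^2+1)$. By Markov's inequality, the set $\{H\le2(sn\Delta_k^2+1)\}$ has Gaussian measure at least $\frac14(\tau/2)^{khq}$. Proposition 2.1 completes the proof. ∎

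### B.2 Proof of Lemma 3.4

Write $t_x=x^\top\Sigma^{-1}x$ and $\rho(t)=tw(t)=\min\{t,\nu^{1-p}t^p\}$.

**Proposition B.1.** The iteration (3) converges to a fixed point. If $\Sigma'$ is the limit after one insertion, then $\Sigma\preceq\Sigma'$ and $\operatorname{tr}(I-\Sigma\Sigma'^{-1})\le\mu$.

*Proof.* The map (3) is continuous and preserves the semidefinite order. Its iterates increase and are bounded by $\lambda I+\sum xx^\top$, so they converge to a fixed point. An insertion increases the map, which gives $\Sigma\preceq\Sigma'$.

Multiplying the fixed point equation by $\Sigma^{-1}$ and taking traces gives $d=\lambda\operatorname{tr}\Sigma^{-1}+\sum_x\rho(t_x)$. Subtract the corresponding identity for $\Sigma'$. If $x_0$ is the new point, then
$$\lambda\operatorname{tr}(\Sigma^{-1}-\Sigma'^{-1})+\sum_{x\in\mathcal Y}\big(\rho(t_x)-\rho(t'_x)\big)=\rho(t'_{x_0})\le\rho(s\nu)=e\nu.$$
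The function $\rho$ is concave, and its left derivative at $t>0$ is at least $pw(t)$. Since $t'_x\le t_x$, we get $\rho(t_x)-\rho(t'_x)\ge pw(t_x)(t_x-t'_x)$. As $p<1$, the left side of the display is at least $p\operatorname{tr}(\Sigma(\Sigma^{-1}-\Sigma'^{-1}))$. Finally, $e\nu/p=\mu$. ∎

**Proposition B.2.** Releasing $Y$ is $(\varepsilon,\delta)$-private under insertion.

*Proof.* A linear change of coordinates turns the two covariances into $\operatorname{diag}(1-\mu_i)$ and $I$, where $\mu_i\ge0$ and $\sum\mu_i\le\mu\le1/2$. Let $Z_i$ be independent $\chi_m^2$ variables. The two log likelihood ratios, each under its numerator, are distributed as
$$\frac m2\sum_i\big(-\log(1-\mu_i)-\mu_i\big)-\sum_i\frac{\mu_i}2(Z_i-m)$$
and
$$\frac m2\sum_i\left(\log(1-\mu_i)+\frac{\mu_i}{1-\mu_i}\right)+\sum_i\frac{\mu_i}{2(1-\mu_i)}(Z_i-m).$$
The two constant terms are nonnegative and sum to at most $m\mu^2$. By Theorem D.3, each ratio is at most $m\mu^2+2\mu(\sqrt{mL}+L)\le\varepsilon$, except with probability $e^{-L}\le\delta$. ∎

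**Proposition B.3.** Let $\Gamma=\Gamma_s(\mathcal Y)$ and $A=\Sigma-\lambda I$. At most $\Gamma+q/\nu$ points have $w(t_x)<1$. The eigenvalues of $A$ after the largest $q$ sum to at most $\Gamma$.

*Proof.* Let $S$ attain $\Gamma$. The second claim follows from $\operatorname{tr}((I-P_S)A)\le\sum_xd^2(x,S)\le\Gamma$.

Let $\mathcal I=\{x\in\mathcal Y:s\,d^2(x,S)\le1\}$ and $A_{\mathcal I}=\sum_{x\in\mathcal I}w(t_x)xx^\top$. Since $\Sigma\succeq A_{\mathcal I}+\lambda I$,
$$\sum_{x\in\mathcal I}\rho(t_x)\le\operatorname{tr}\big(A_{\mathcal I}(A_{\mathcal I}+\lambda I)^{-1}\big)\le q+\frac1\lambda\sum_{x\in\mathcal I}d^2(x,S).$$
The last step bounds $\alpha/(\alpha+\lambda)$ by $1$ for the top $q$ eigenvalues $\alpha$ and by $\alpha/\lambda$ for the others. A point with $w(t_x)<1$ has $\rho(t_x)>\nu$. The number of such points is therefore at most
$$|\mathcal Y\setminus\mathcal I|+q/\nu+s\sum_{x\in\mathcal I}d^2(x,S)=\Gamma+q/\nu.\qquad∎$$

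*Proof of Lemma 3.4.* Given $Y$, an insertion changes the matrix in Step 4 by at most one in Frobenius norm. Proposition B.2 and Theorem D.5 give privacy.

Write $\Sigma=U_1D_1U_1^\top+U_2D_2U_2^\top$, where $U_1$ holds the top $q$ eigenvectors. The matrices $G_i=U_i^\top G$ are independent and standard Gaussian. Let $V$ be the range of
$$YG_1^+=U_1D_1^{1/2}+U_2D_2^{1/2}G_2G_1^+.$$
Almost surely, $V$ is a $q$-dimensional subspace of the range of $Y$. Applying $I-P_V$ to this identity gives
$$\|(I-P_V)U_1D_1^{1/2}\|_F^2\le\|D_2^{1/2}G_2G_1^+\|_F^2.$$
By Theorem D.4 and Proposition B.3, the right side has mean
$$\frac{q\operatorname{tr}D_2}{m-q-1}\le\frac{q(\Gamma+\lambda d)}{q+d/s}\le\Gamma+\frac q\nu.$$

The remaining eigenvalues of $A$ contribute at most $\Gamma$ to $\operatorname{tr}((I-P_V)A)$. Restoring all weights to one adds at most $\Gamma+q/\nu$. Hence
$$\mathbb E\sum_xd^2(x,V)\le3\Gamma+2q/\nu.$$

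Let $N$ be the symmetrized noise in Step 4. The output maximizes the noisy captured variance within the range of $Y$, so its total cost exceeds that of $V$ by at most $2q\|N\|$. By Theorem D.1, this has mean at most $8q\sqrt{mL}/\varepsilon$. Substituting $\nu$ and $m\le4(q+d/s)$ finishes the proof. ∎

## Appendix C Proof of the lower bound

Throughout, the hypotheses of Theorem 4.1 hold with a sufficiently large constant, and $P_1,\dots,P_k$ are the output projections. The hard datasets consist of independent groups of points, padded with zero vectors. We first analyze one group, treating the others as internal randomness of the algorithm.

### C.1 A single group

Fix block sizes $b_0,\dots,b_T$ with sum $D\le d$, and variances $v_0>\dots>v_T>0$. Let $O=(O_0,\dots,O_T)$ be a Haar orthogonal $D\times D$ matrix split into column blocks of these sizes. We regard $\mathbb R^D$ as the first $D$ coordinates of $\mathbb R^d$.

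Given $O$, the group consists of at most $r$ independent points of the form
$$x=\frac y{\max\{1,\|y\|\}},\qquad y=\sum_{t=0}^T\sqrt{v_t}\,O_tg_t,\qquad g_t\sim N(0,I_{b_t}),$$
with the $g_t$ independent. Put
$$p_j=\frac{\operatorname{tr}(O_0^\top P_jO_0)}{b_0},\qquad V^2=\sum_{t=1}^T\frac{v_{t-1}/v_t}{b_{t-1}b_t^2}.$$

**Lemma C.1.**
$$\mathbb E\max_jp_j\le\frac q{b_T}+3\sqrt{\frac{\log2k}{b_0b_1}}+4r\varepsilon V.$$

*Proof.* Let $\beta=\sqrt{b_0b_1\log2k}$, and let $\pi_j$ be probabilities proportional to $e^{\beta p_j}$. Define
$$\bar P=\sum_j\pi_jP_j,\qquad \alpha_t=\frac{\operatorname{tr}(O_t^\top\bar PO_t)}{b_t},\qquad M_t=O_{t-1}^\top\bar PO_t.$$
Then $\alpha_T\le q/b_T$ and $\|M_t\|\le1$. Since $\pi$ has entropy at most $\log k$, we also have $\alpha_0\ge\max_jp_j-(\log k)/\beta$.

Take a column $o_i$ of $O_{t-1}$ and a column $o_l$ of $O_t$. Let $\partial$ be the derivative along the rotation with $\partial o_i=o_l$ and $\partial o_l=-o_i$, holding the vectors $y$ and the output fixed. The log density of one $y$ has derivative
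$$\kappa_t\,g_{t-1,i}\,g_{t,l},\qquad \kappa_t=\sqrt{v_{t-1}/v_t}-\sqrt{v_t/v_{t-1}}.$$
Haar measure is invariant under this rotation, and the law of the output given the data does not depend on $O$. Integration by parts applied to $o_i^\top\bar Po_l$ therefore gives
$$\mathbb E[o_i^\top\bar Po_i-o_l^\top\bar Po_l]=\mathbb E\sum_j(\partial\pi_j)\,o_i^\top P_jo_l+\kappa_t\sum_{\text{points}}\mathbb E[g_{t-1,i}\,g_{t,l}\,o_i^\top\bar Po_l].\tag{4}$$

For $t\ge2$, $\partial\pi_j=0$. For $t=1$, we have $\partial p_j=2o_i^\top P_jo_l/b_0$. The sum over $j$ in (4) then equals $2\beta/b_0$ times the variance of $o_i^\top P_jo_l$ under $\pi$. Its total over $i,l$ is at most
$$\frac{2\beta}{b_0}\sum_j\pi_j\|O_0^\top P_jO_1\|_F^2\le2\beta.$$
Divide (4) by $b_{t-1}b_t$ and sum over $i,l,t$. The left side telescopes, giving
$$\mathbb E(\alpha_0-\alpha_T)\le\frac{2\beta}{b_0b_1}+\sum_{\text{points}}\mathbb EZ,\qquad Z=\sum_{t=1}^T\frac{\kappa_t\,g_{t-1}^\top M_tg_t}{b_{t-1}b_t}.\tag{5}$$

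Fix one point. Define $Z'$ using the same vectors $g_t$, but using the output on a dataset in which this point has been resampled. That output and $O$ are jointly independent of these vectors. The monomials $g_{t-1,i}g_{t,l}$ are centered and orthonormal, and $\|M_t\|_F^2\le b_{t-1}$. Hence $\mathbb EZ'=0$ and $\mathbb E|Z'|\le V$.

For every output, $|Z|$ is at most
$$K=\sum_t\frac{\kappa_t\|g_{t-1}\|\|g_t\|}{b_{t-1}b_t}.$$
By Cauchy–Schwarz, $\mathbb EK\le\sum_t\kappa_t/\sqrt{b_{t-1}b_t}\le V\sqrt d$. Condition on $O$ and all the Gaussian vectors, and apply privacy to the positive and negative parts of the statistic. After averaging,
$$\mathbb EZ\le\mathbb EZ'+(e^\varepsilon-1)\mathbb E|Z'|+2\delta\,\mathbb EK\le4\varepsilon V.$$
Substituting in (5) proves the lemma. ∎

**Lemma C.2.** Suppose that

1. $b_0v_0=1$ and $\sum_{t\ge1}b_tv_t\le1/100$;
2. $b_T\ge300q$ and $b_0b_1\ge10^6\log2k$;
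3. $b_0=1$ or $b_0\ge250\log2k$;
4. $r\varepsilon V\le1/1200$.

Then each point $x$ of the group satisfies $\mathbb Ed^2(x,\hat{\mathcal C})\ge1/40$.

*Proof.* Lemma C.1 gives $\mathbb E\max_jp_j\le1/100$. Draw a fresh pair $(y,x)$ with the same $O$, and put $y^0=O_0g_0/\sqrt{b_0}$. Then $\mathbb E\|y-y^0\|\le0.1$. Also $\|y^0\|\ge\|g_0\|_1/b_0$, so $\mathbb E\|y^0\|\ge\sqrt{2/\pi}>0.79$.

Given $O$ and the output, $\|P_jy^0\|$ has mean at most $\sqrt{p_j}$ and is $b_0^{-1/2}$-Lipschitz in $g_0$. If $b_0\ge250\log2k$, Theorem D.1 gives $\mathbb E\max_j\|P_jy^0\|\le0.19$. If $b_0=1$, the same bound follows from $\|P_jy^0\|=\sqrt{p_j}\,|g_0|$. Thus
$$\mathbb Ed(y,\hat{\mathcal C})\ge0.79-0.19-0.1=1/2.$$
Since $\mathbb E\max\{1,\|y\|^2\}\le3$, Cauchy–Schwarz gives $\mathbb Ed^2(x,\hat{\mathcal C})\ge1/12$ for the fresh point.

A point of the group is fresh for the dataset in which it has been resampled. By privacy, its expected loss on the original dataset is at least $e^{-1}(1/12-\delta)\ge1/40$. ∎

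### C.2 Proof of Theorem 4.1

Each construction below allows $G$ groups of at most $r$ points. We use $N=\min\{n,Gr\}$ such points and $n-N$ zeros. We show that the expectation of $\operatorname{cost}(\hat{\mathcal C};\mathcal X)-a\Delta_k^2$ is at least $cN/n$, so some fixed dataset attains this bound.

**Repeated directions.** Take $G=kq$ independent uniform unit vectors, each repeated at most $r=\lceil1/\varepsilon\rceil$ times. Then $\Delta_k=0$.

If the copies of one vector $x$ are replaced by zeros, the output is independent of $x$. Write $x=g/\|g\|$ with $g$ standard Gaussian. Independence of $x$ and $\|g\|$, together with Theorem D.1, gives
$$\mathbb E\max_j\|P_jx\|\le\frac{\sqrt q+\sqrt{2\log k}}{\mathbb E\|g\|}\le\frac14.$$
The expected loss of $x$ is then at least $3/4$. Applying privacy at most $r$ times shows that its expected loss on the original dataset is at least $\frac34e^{-2}-r\delta\ge1/20$. This proves the bound $c\min\{1,kq/(\varepsilon n)\}$.

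In the next two constructions we take $r=\lfloor1/(1200\varepsilon V)\rfloor$ and $G\le kq$. If $r=0$, then $G/(\varepsilon V)\le1200kq$, and the claimed term is covered by the bound just proved. Otherwise $r\ge1/(2400\varepsilon V)$.

In both constructions, the blocks $O_0,\dots,O_{T-1}$ of each group fit inside one of $k$ subspaces of dimension $q$, and $b_Tv_T\le1/(100a)$. Hence $a\,\mathbb E\Delta_k^2\le N/(100n)$, while Lemma C.2 gives expected cost at least $N/(40n)$. The resulting lower bound is $c\min\{1,G/(\varepsilon Vn)\}$.

**Lines with isotropic noise.** Take $G=kq$, $T=1$, and
$$b_0=v_0=1,\qquad b_1=d-1,\qquad v_1=\frac1{100a(d-1)}.$$
The hypotheses of Lemma C.2 hold, and $V=10\sqrt{a/(d-1)}$. This gives the term $kq\sqrt{d/a}/(\varepsilon n)$.

**Geometrically decaying variances.** Let $T=1+\lceil\log a\rceil\le3\log2a$. If $q<4000\,T\log2k$, the last term of the theorem is covered by the first construction. Otherwise take $G=k$, $b=\lfloor q/T\rfloor\ge q/(2T)$, and
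$$b_0=\dots=b_{T-1}=b,\qquad b_T=300q,\qquad v_t=10^{-6t}/b.$$
Then $D\le301q\le d$, and the first $T$ blocks span at most $q$ dimensions. Since $a\le e^{T-1}$,
$$b_Tv_T\le600\,T\,10^{-6T}\le\frac1{200a}.$$
The intermediate blocks have total variance at most $2\cdot10^{-6}$, and $b\ge2000\log2k$. So Lemma C.2 applies, with
$$V\le1000\sqrt{T/b^3}\le CT^2/q^{3/2}.$$
This gives the term $kq^{3/2}/(\varepsilon n\log^2 2a)$.

The largest of the three bounds is at least a third of their sum, which proves the theorem. ∎

## Appendix D Concentration theorems and standard tools

**Theorem D.1** ([26, 27]). If $g$ is standard Gaussian and $f$ is $R$-Lipschitz, then $\mathbb Ee^{r(f(g)-\mathbb Ef(g))}\le e^{r^2R^2/2}$ for all real $r$. Consequently, $k$ such functions satisfy
$$\mathbb E\max_jf_j(g)\le\max_j\mathbb Ef_j(g)+R\sqrt{2\log k}.$$
An $m\times m$ standard Gaussian matrix has expected operator norm at most $2\sqrt m$.

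**Theorem D.2** ([26], Theorem 2.6; [27], Proposition 2.5.2). If $\mathbb Ee^{r\xi}\le e^{r^2/2}$ for all real $r$, then $\mathbb Ee^{\xi^2/4}\le\sqrt2$. If $\mathbb E\xi=0$ and $\mathbb Ee^{\xi^2/K^2}\le2$, then $\mathbb Ee^{r\xi}\le e^{CK^2r^2}$ for all real $r$.

**Theorem D.3** ([28], Lemma 1). Let $Z=\sum_ic_i(g_i^2-1)$, where the $g_i$ are independent standard Gaussians and $c_i\ge0$. For $t>0$, each of the events
$$Z>2\|c\|_2\sqrt t+2\|c\|_\infty t,\qquad Z<-2\|c\|_2\sqrt t$$
has probability at most $e^{-t}$.

**Theorem D.4** ([21], Proposition 10.2). The pseudoinverse of a $q\times m$ standard Gaussian matrix with $m\ge q+2$ satisfies $\mathbb E\|G^+\|_F^2=q/(m-q-1)$. For $q=1$ this is the inverse chi-square mean.

**Theorem D.5** ([25], Theorem A.1). Let $\varepsilon,\delta\in(0,1)$, and suppose a vector statistic changes by at most one in Euclidean norm between neighboring inputs. Adding independent centered Gaussian noise of variance greater than $2\log(1.25/\delta)/\varepsilon^2$ to each coordinate is $(\varepsilon,\delta)$-private for that neighboring relation.
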